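# Limits of Tractability for Probabilistic Envelope Constraints in the Mean-Variance Model

Claude

*Autonomous unpublished manuscript*

A probabilistic envelope constraint imposes one chance constraint for every magnitude of violation. Xu, Caramanis and Mannor showed that, for a single linear inequality and broad classes of envelopes, this continuum can be handled in polynomial time. We determine how far this extends when only the mean and covariance of the noise are known. We study the verification of a given decision for a *group* of linear inequalities, all of which must hold, and for a *disjunction*, one of which must hold. In both cases each single level is tractable. Consider any smooth, efficiently computable, non-decreasing envelope $\mathfrak P$ on a compact interval, with values in $[1/2,1)$, and put $r=\sqrt{\mathfrak P/(1-\mathfrak P)}$. Groups are tractable if $r$ lies below its chord, and disjunctions are tractable if $r$ is concave. In every other case verification is coNP-hard. A tolerance $\varepsilon$ can always be reached with $O(\varepsilon^{-1/2})$ convex programs, and in every hard case the exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis.

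*Subject classifications:* Programming: stochastic. Analysis of algorithms: computational complexity.

## 1. Introduction

A chance constraint limits how often a requirement fails. The probabilistic envelope constraint of Xu et al. (2012) also limits by how much it fails. For a loss $L$ that depends on a decision $\mathbf x$ and on noise $\boldsymbol\delta$, its mean-variance form is

$$\inf_{\boldsymbol\delta\sim(0,\Sigma)}\mathbb P\big[L(\mathbf x,\boldsymbol\delta)\le s\big]\ge\mathfrak P(s),\qquad\forall s\in J.\tag{1}$$

The infimum is over all laws with mean zero and covariance $\Sigma$, and $J$ is an interval of *levels*.

For a loss that is linear in the noise, Xu et al. rewrite (1) as a comprehensive robust constraint. Its penalty function is the inverse of

$$r(s)=\sqrt{\frac{\mathfrak P(s)}{1-\mathfrak P(s)}}.$$

They deduce tractability for convex penalties, for concave penalties, and for exponential envelopes on bounded intervals. In these cases there is no need to discretize the levels. They leave two extensions open: groups of constraints with general correlation (their Section 5), and non-linear losses of the kind studied by Zymler et al. (2013), which include losses concave in the noise (their Appendix A).

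We treat the piecewise linear case of both. A group has a loss that is a maximum of affine functions, and a disjunction has a loss that is a minimum. Any finite list of levels can then be checked in polynomial time, so any hardness must come from the continuum itself. The envelope is fixed throughout and satisfies the following condition.

**Condition 1 (Envelope).**

- $J=[s^-,s^+]$, with rational $0\le s^-<s^+$.
- $\mathfrak P:J\to[1/2,1)$ is non-decreasing and infinitely differentiable.
- At a rational point, $\mathfrak P$ can be evaluated to $b$ bits in time polynomial in $b$ and the length of the point.

Under Condition 1 we classify all envelopes. For groups, either the two end levels imply all the others, or checking (1) is coNP-hard. In particular, every strictly convex penalty is hard. For disjunctions, concavity of $r$ is sufficient for tractability, and it is necessary unless P = NP.

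The hardness is of the weak kind, since it concerns the dependence on the tolerance $\varepsilon$. We determine this dependence. A grid of $O(\varepsilon^{-1/2})$ levels suffices, and in the hard cases no algorithm has a smaller exponent under the Strong Exponential Time Hypothesis (SETH). Thus discretizing the levels, which is avoidable for one inequality, has the optimal exponent for several.

The closest earlier work is Yang and Xu (2016). They extend envelope constraints to non-linear losses, give sufficient conditions for tractability, and develop tractable approximations of joint envelope constraints. Our positive result for disjunctions follows their approach, and we claim no novelty for it. To our knowledge, the lower bounds and the exact two-level re-formulation for groups are new. Hardness results for ambiguous joint chance constraints, such as those of Hanasusanto et al. (2017), concern models in which one level is already hard. The sharp Chebyshev bounds that make one level easy here are due to Olkin and Pratt (1958), Marshall and Olkin (1960), Bertsimas and Popescu (2005) and Vandenberghe et al. (2007).

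Several ideas in the proofs have precedents. Pardalos and Vavasis (1991) showed that one non-convex direction makes quadratic programming NP-hard, and Vavasis (1992) approximated such programs by subdividing that direction. Gärtner et al. (2012) constructed parametric quadratic programs with exponentially many pieces. The repeated folding that we use comes from Ben-Tal and Nemirovski (2001), and its use for computing powers comes from Yarotsky (2017). Fearnley et al. (2023) simulate circuits by quadratic terms with decreasing weights.

Our reductions need two further ingredients. The first is a well-conditioned convex quadratic program that encodes an $n$-variable formula with gap $4^{-n}/\mathrm{poly}(n)$ while following a prescribed curve. The second is an exact embedding of that program into a Chebyshev bound in which all inequalities are relaxed by the same amount $s$.

**Organization.** Section 2 states the problem. Section 3 gives a concavity theorem for groups and the resulting re-formulation. Section 4 contains the classification and the matching time bounds, and Section 5 gives further consequences for groups. The longer proofs are in the appendices.

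**Notation.** Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\|\boldsymbol\delta\|_{\Sigma^{-1}}^2=\boldsymbol\delta^\top\Sigma^{-1}\boldsymbol\delta$. We write $h=1-\mathfrak P=1/(1+r^2)$. The *chord* of $r$ is the affine function that agrees with $r$ at $s^-$ and $s^+$. Implied constants may depend on the envelope.

## 2. Formulation and motivating examples

Once the decision is fixed, an uncertain linear inequality relaxed by $s$ reads $\mathbf a_i^\top\boldsymbol\delta\le b_i+s$. A *system* consists of a rational matrix $\Sigma\succ0$ and finitely many rational pairs $(\mathbf a_i,b_i)$. Let $\pi(s)$ be its worst-case probability of failure at level $s$, as specified below, and put

$$R(s)=\sqrt{1/\pi(s)-1}\in[0,\infty].$$

Constraint (1) says that $\pi\le h$ on $J$, or equivalently that $R\ge r$ on $J$.

**Definition 1.** In *verification*, the input is a system and a rational $\varepsilon\in(0,1)$. The algorithm must accept if $\pi\le h$ on $J$, and must reject if $\pi(s)\ge h(s)+\varepsilon$ for some $s\in J$.

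Verification is *tractable* if it takes time polynomial in the input length, and hence in $\log(1/\varepsilon)$. It is *hard* if both of the following hold:

- It is coNP-hard.
- Unless SETH fails, there is no $a>0$ for which it can be done in time $(\text{input length})^{O(1)}\,\varepsilon^{-1/2+a}$.

SETH (Impagliazzo and Paturi 2001) states that there is no $a>0$ such that, for every $k$, satisfiability of $k$-CNF formulas in $n$ variables can be decided in time $2^{(1-a)n}\mathrm{poly}(n)$.

### 2.1. Groups

Suppose that several accounts are exposed to the same risk factors, and none may fall short by more than $s$. Then

$$\pi(s)=\sup_{\boldsymbol\delta\sim(0,\Sigma)}\mathbb P\big[\exists i:\ \mathbf a_i^\top\boldsymbol\delta>b_i+s\big].$$

This is the group constraint of Xu et al., with the noise of all rows stacked into one vector. We assume $\mathbf a_i\ne\mathbf 0$, since deterministic rows can be checked separately.

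If some $b_i+s\le0$, then $\pi(s)=1$, because Cantelli's inequality is sharp. Otherwise, by Vandenberghe et al. (2007), $\pi(s)$ is the maximum of $\sum_i\lambda_i$ subject to

$$\begin{pmatrix}Z_i&\mathbf z_i\\ \mathbf z_i^\top&\lambda_i\end{pmatrix}\succeq0,\qquad \sum_i\begin{pmatrix}Z_i&\mathbf z_i\\ \mathbf z_i^\top&\lambda_i\end{pmatrix}\preceq\begin{pmatrix}\Sigma&0\\0&1\end{pmatrix},\qquad \mathbf a_i^\top\mathbf z_i\ge(b_i+s)\lambda_i.\tag{2}$$

Lemma 1 shows that strict and weak violation give the same value. The feasible set of (2) is bounded and has a strictly feasible point of polynomial length. The ellipsoid method therefore computes $\pi(s)$ in time polynomial in the input length and the number of bits required (Grötschel et al. 1988).

### 2.2. Disjunctions

Suppose instead that the best of several options may be chosen after the noise is observed. Failure then means that $\boldsymbol\delta$ lies in the convex set

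$$U_s=\{\boldsymbol\delta:\ \mathbf a_i^\top\boldsymbol\delta>b_i+s\ \ \forall i\},$$

and $\pi(s)=\sup_{\boldsymbol\delta\sim(0,\Sigma)}\mathbb P[\boldsymbol\delta\in U_s]$. The theorem of Marshall and Olkin (1960) gives

$$R(s)=\inf\{\|\boldsymbol\delta\|_{\Sigma^{-1}}:\boldsymbol\delta\in U_s\}.\tag{3}$$

A single level is thus a convex quadratic program.

## 3. Re-formulation of group envelope constraints

For one inequality, $R$ is affine wherever it is positive. For a group it is concave at all sufficiently reliable levels. This is a mean-variance analogue of the concavity that Ehrhard (1983) proved for Gaussian measure.

**Theorem 1.** *For every group, $R$ is concave on the interval $\{s:\pi(s)<3/4\}$.*

**Corollary 1.** *Assume Condition 1, and suppose that $r$ nowhere exceeds its chord. Then a group satisfies (1) if and only if it satisfies the two chance constraints at $s^-$ and $s^+$.*

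*Proof:* Suppose those two constraints hold. Then $\pi\le\pi(s^-)\le1/2$ on $J$, so $R$ is concave on $J$. Hence $R$ is at least the chord of $r$, which is at least $r$. Q.E.D.

## 4. Computational tractability

The next two theorems are the main results.

**Theorem 2 (Groups).** *Assume Condition 1. Verification for groups is tractable if $r$ nowhere exceeds its chord, and is hard otherwise.*

**Theorem 3 (Disjunctions).** *Assume Condition 1. Verification for disjunctions is tractable if $r$ is concave, and is hard otherwise.*

The exponent in the definition of hardness is attained.

**Theorem 4.** *Under Condition 1, verification for groups and for disjunctions can be done in time $(\text{input length})^{O(1)}\varepsilon^{-1/2}$, by solving $O(\varepsilon^{-1/2})$ convex programs.*

The algorithms are in Appendix B.1. The lower bounds rest on the following reduction, proved in Appendices B.2–B.4.

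**Proposition 1.** *Consider a case that Theorem 2 or 3 declares hard. Fix $k$ and a rational $\theta\in(0,1]$. For all large $n$, a $k$-CNF formula in $n$ variables can be mapped in polynomial time to a system with the following properties.*

- *If the formula is unsatisfiable, then $\pi\le h$ on $J$.*
- *If it is satisfiable, then $\pi(s)\ge h(s)+4^{-n}2^{-7\lceil\theta n\rceil}$ for some $s\in J$.*

*Proof of the lower bounds in Theorems 2 and 3:* Taking $k=3$ and $\theta=1$ gives coNP-hardness. Suppose verification takes time $(\text{input length})^{O(1)}\varepsilon^{-1/2+a}$, where we may assume $a<1/2$. Choose $\theta\le a/4$. For every $k$, satisfiability is then decided in time

$$2^{(2+7\theta)(1/2-a)n}\,\mathrm{poly}(n)\le2^{(1-a)n}\,\mathrm{poly}(n),$$

contrary to SETH. Q.E.D.

### 4.1. Exponential and power-law envelopes

Let $0<\gamma\le1/2$. For $h(s)=\gamma e^{-\alpha s}$ with $\alpha>0$, put $w=e^{\alpha s}/\gamma\ge2$. Then

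$$r''=\frac{\alpha^2w(w-2)}{4(w-1)^{3/2}},$$

so $r$ is strictly convex.

For $h(s)=\gamma(1+s)^{-\alpha}$ with $0<\alpha\le2$, we have $r=\sqrt{w^2/\gamma-1}$ with $w=(1+s)^{\alpha/2}$. This is an increasing, strictly concave function of an increasing concave function, so $r$ is strictly concave.

| Envelope on $[s^-,s^+]$ | One inequality (Xu et al.) | Group | Disjunction |
|---|---|---|---|
| Exponential | tractable | two levels suffice | hard |
| Power law, $0<\alpha\le2$ | tractable | hard | tractable |
| Affine $r$ | tractable | two levels suffice | tractable |

**Table 1.** Verification in the mean-variance model.

A concave function that nowhere exceeds its chord is affine. This gives the following.

**Corollary 2.** *Assume Condition 1 and $\mathrm P\ne\mathrm{NP}$. Verification is tractable for both groups and disjunctions if and only if $r$ is affine.*

## 5. Further consequences for groups

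The construction for groups also applies to the whole tail and to optimization. It further yields an example that needs no complexity assumption.

**Theorem 5.**

*(a) Let $J=[0,\infty)$, and let $\mathfrak P$ satisfy the rest of Condition 1. If $r$ is concave and not affine, then verification for groups is hard.*

*In (b) and (c), let the envelope be as in (a) or as in the hard case of Theorem 2.*

*(b) The following program in one scalar variable is NP-hard:*

$$\begin{aligned}\text{Maximize:}\quad&x\in[0,1]\\ \text{Subject to:}\quad&\inf_{\boldsymbol\delta\sim(0,I)}\mathbb P\big[\forall i:\ x\,\mathbf a_i^\top\boldsymbol\delta\le b_i+s\big]\ge\mathfrak P(s),\quad\forall s\in J.\end{aligned}$$

*(c) For all large $n$, there is a group of $O(n^2)$ inequalities in $O(n)$ noise variables whose set of violated levels $\{s\in J:\pi(s)>h(s)\}$ has at least $2^n$ connected components.*

Part (a) includes the Chebyshev-type envelope $1-\gamma(1+s)^{-2}$ with $0<\gamma\le1/2$.

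## 6. Conclusion

Under Condition 1, passing from finitely many levels to a continuum is harmless for groups when $r$ lies below its chord, and for disjunctions when $r$ is concave. Otherwise it is coNP-hard, and under SETH a grid has the best possible exponent in the tolerance.

Our positive results concern a given decision. In particular, Corollary 1 reduces optimization to a problem with two joint chance constraints, and does not assert that this problem is tractable. We make no claim about noise that is known to be Gaussian.

## Appendix A: Proofs of results in Section 3

Let $\mathcal D$ be the set of laws with mean zero and covariance $\preceq\Sigma$.

**Lemma 1.** *For a group, on the set of levels where all $b_i+s>0$, we have*

$$\pi(s)=\max_{\mathcal D}\ \mathbb P\big[\exists i:\ \mathbf a_i^\top\boldsymbol\delta\ge b_i+s\big],$$

*and $\pi$ is upper semicontinuous there.*

*Proof:* The bound on second moments makes $\mathcal D$ weakly compact. The event is closed jointly in $(\boldsymbol\delta,s)$. Hence the maximum is attained and is upper semicontinuous in $s$. It is clearly at least $\pi(s)$.

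Conversely, take a law in $\mathcal D$ with covariance $\Sigma'$, and let $0<\nu<1$. Replace $\boldsymbol\delta$ by $(1+\nu)\boldsymbol\delta$ with probability $(1+\nu)^{-2}$, and by $\mathbf 0$ otherwise. This preserves both moments, and the scaling turns a weak violation into a strict one. Then, with probability $\nu$, replace the result by a centered Gaussian vector with covariance $(\Sigma-(1-\nu)\Sigma')/\nu$. The covariance is now exactly $\Sigma$. Let $\nu\to0$. Q.E.D.

*Proof of Theorem 1:* Let $p=\pi(s_0)<3/4$. Sharpness of Cantelli's inequality gives $p>0$ and $b_i+s_0>0$ for all $i$. Take a maximizing law in Lemma 1.

Let $A_i$ be the event that $i$ is the first index with $\mathbf a_i^\top\boldsymbol\delta\ge b_i+s_0$, and let $A_0$ be the event that there is no such index. Discard null events and put $\mathbf c_i=\mathbb E[\boldsymbol\delta\mid A_i]$. Replacing $\boldsymbol\delta$ by its conditional mean keeps its law in $\mathcal D$. The new law is that of

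$$\mathbf c_0+T(\mathbf c_\iota-\mathbf c_0),$$

where $\mathbb P[\iota=i]=\mathbb P[A_i]/p$ for $i\ge1$, and $T$ is an independent Bernoulli($p$) variable. Note that $d_i=\mathbf a_i^\top(\mathbf c_i-\mathbf c_0)>0$.

Put $\sigma=\sqrt{p(1-p)}$ and

$$r_i=R(s_0)+\frac{s-s_0}{\sigma d_i}.$$

Since $p<3/4$, all $r_i$ exceed $1/\sqrt3$ when $s$ is near $s_0$. Given $\iota=i$, replace $T$ by a variable that equals $p+\sigma r_i$ with probability $1/(1+r_i^2)$, and $p-\sigma/r_i$ otherwise. Its mean and variance are unchanged, so the law stays in $\mathcal D$.

We have $p+\sigma r_i=1+(s-s_0)/d_i$, so the first outcome gives $\mathbf a_i^\top\boldsymbol\delta\ge b_i+s$. The function $t\mapsto1/(1+t^2)$ is convex for $t\ge1/\sqrt3$. Hence

$$\pi(s)\ge\mathbb E\frac1{1+r_\iota^2}\ge\frac1{1+(\mathbb Er_\iota)^2}.$$

Thus, near $s_0$, the function $R$ lies below the affine function $s\mapsto\mathbb Er_\iota$, with equality at $s_0$.

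Suppose that $R$ falls below one of its own chords. By Lemma 1, $R$ is lower semicontinuous, so $R$ minus that chord has a leftmost minimizer $s_0$, which is interior. Near $s_0$ this difference is at least its minimum. It is also at most an affine function that equals the minimum at $s_0$. It is therefore constant near $s_0$, which contradicts the choice of $s_0$. Q.E.D.

## Appendix B: Proofs of results in Section 4

### B.1. The algorithms

*Proof of Theorem 4 and of the tractable cases:* Let $\varepsilon'$ be a small constant multiple of $\varepsilon$. Take a uniform grid on $J$, including its endpoints, with $O(\varepsilon^{-1/2})$ points and spacing at most $\sqrt{\varepsilon'}$. The piecewise linear interpolant of $r$ differs from $r$ by $O(\varepsilon')$.

For a group, compute $\pi-h$ at each grid point to accuracy $\varepsilon'$, and reject if a computed value exceeds $\varepsilon'$. A feasible system is never rejected. If no rejection occurs, then $\pi(s^-)<3/4$ and $R\ge r-O(\varepsilon')$ on the grid. Theorem 1 extends this inequality to $J$, so $\pi\le h+O(\varepsilon')<h+\varepsilon$. If $r$ nowhere exceeds its chord, the same argument needs only the two endpoints.

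For a disjunction, let $q$ be concave and continuous on $[s_1,s_2]$. Linear programming decides whether $U_{s_1}$ is empty, in which case $R=\infty$ on this interval. Otherwise (3), after taking closures, gives

$$\inf_{[s_1,s_2]}(R-q)=\min\big\{\|\boldsymbol\delta\|_{\Sigma^{-1}}-q(s):\ \mathbf a_i^\top\boldsymbol\delta\ge b_i+s\ \ \forall i,\ \ s_1\le s\le s_2\big\}.$$

This is a convex program over a rational polyhedron. Solve it to accuracy $\varepsilon'$ on each grid cell, with $q$ the interpolant. This determines $\inf_J(R-r)$ to within $O(\varepsilon')$, which suffices. If $r$ is concave, use a single program with $q=r$. Q.E.D.

### B.2. A quadratic program that encodes a formula

Fix $k$ and $\theta$, and consider a $k$-CNF formula with $n$ variables and $m=n^{O(1)}$ non-empty clauses. Put

$$\eta=2^{-\lceil\theta n\rceil},\qquad D=\lceil2/\theta\rceil+2.$$

We write $\mathrm{poly}$ for a quantity bounded by a polynomial in $n$ that may depend on $k$, $\theta$ and the envelope. Thus $\eta^a\,\mathrm{poly}\to0$ for every $a>0$. Throughout, $n$ is large.

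A *chain* has an input $z$, which is an affine function of earlier variables, and new variables $u_1,\dots,u_n$. Put $z_1=z$ and $z_{j+1}=u_j-2^{-j}$, and impose the linear constraints $u_j\ge\pm z_j$. The chain is *exact* if $u_j=|z_j|$ for all $j$. Define

$$W=\sum_{j=1}^n(n+1-j)(u_j^2-z_j^2),\qquad S=\sum_{j=1}^n\big(2^{1-j}z_{j+1}+4^{-j}\big).$$

On feasible chains $W\ge0$, and on exact chains $W=0$. The function $S$ is affine. The quadratic part of $W$ is $\sum_ju_j^2-n\tilde z^2$, where $\tilde z$ is the linear part of $z$.

**Lemma 2.**

*(a) A feasible chain and an exact chain with input $z^*$ satisfy $|z_j-z_j^*|\le|z-z^*|+\sqrt{nW}$ for all $j\le n+1$.*

*(b) A feasible chain satisfies $|S-a^2|\le2|z-a|+2nW+2\cdot4^{-n}$ for every $a\in[-1,1]$.*

*(c) For each $\boldsymbol\chi\in\{\pm1\}^n$, some exact chain has $|z^*|\le1-2^{-n}$ and $\chi_jz_j^*\ge2^{-n}$ for all $j\le n$.*

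*Proof:* (a) Put $d_j=u_j-|z_j|\ge0$. Then $W\ge\sum_jd_j^2$, so $\sum_jd_j\le\sqrt{nW}$. The claim follows from $z_{j+1}-z_{j+1}^*=|z_j|-|z_j^*|+d_j$.

(b) Expanding $u_j^2=(z_{j+1}+2^{-j})^2$ and summing gives

$$S-z^2=\sum_j(u_j^2-z_j^2)-z_{n+1}^2.$$

The sum on the right lies in $[0,W]$. If $|z|\le1$, the exact chain with the same input has $|z^*_{n+1}|\le2^{-n}$. Part (a) then gives $z_{n+1}^2\le2nW+2\cdot4^{-n}$. Together with $|z^2-a^2|\le2|z-a|$, this proves the claim.

If $|z|=1+t$ with $t>0$, induction gives $z_{j+1}\ge2^{-j}+t$. Replace $z$ by its sign and each $u_j$ by $u_j-t$. Every $d_j$ is unchanged, $W$ does not increase, $S$ changes by at most $2t$, and $|z-a|$ decreases by $t$. The first case now applies.

(c) Set $z^*_{n+1}=0$ and $z_j^*=\chi_j(z^*_{j+1}+2^{-j})$. Backward induction gives $2^{-n}\le z^*_{j+1}+2^{-j}\le2^{1-j}-2^{-n}$. Q.E.D.

We now introduce a variable $v$ and $2D-1$ chains. The first chain has input $4v-2$. The others approximate powers of $v$. Put $p_1=v$. For $j=1,\dots,D-1$, add two chains with inputs $(p_j\pm v)/2$ and functions $S_j^\pm$, and put $p_{j+1}=S_j^+-S_j^-$. The linear part of every input has norm at most $4$.

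Let $W_l$ belong to the $l$-th chain, and put $\overline W=\sum_lW_l$. We have $((a^j+a)/2)^2-((a^j-a)/2)^2=a^{j+1}$. Hence Lemma 2(b) and induction give a constant $K=K(D)\ge1$ such that, at feasible points,

$$|p_j-a^j|\le K\big(|v-a|+n\overline W+4^{-n}\big),\qquad |a|\le1,\quad j\le D.$$

Set

$$\mu=\frac1{64n^2},\qquad\rho=\mu^{2D-1},\qquad c=\frac{\rho}{800n^3(m+2)},\qquad\Delta=\frac{c\,4^{-n}}4.$$

Then $1/c\le\mathrm{poly}$, and $\eta^{D-1}\le\eta4^{-n}=o(\Delta)$.

Let $Q(v)=\sum_{j=1}^Dq_jv^j$ be any polynomial with $K\sum_j|q_j|\le c/4$. Coefficients of order $O(\eta)$ meet this requirement. The affine function $\widehat Q=\sum_jq_jp_j$ satisfies

$$|\widehat Q-Q(a)|\le\tfrac c4\big(|v-a|+n\overline W\big)+\Delta,\qquad|a|\le1.\tag{4}$$

Next define affine *tests* from the first chain. For clause $i$, let $T_i$ be the sum of $u_j+z_j$ over its positive literals and of $u_j-z_j$ over its negative literals, where $j$ is the variable of the literal. Let $T_{m+1}=1+z_1$ and $T_{m+2}=1-z_1$. The linear part $\tilde T_i$ of each test has norm at most $10n$.

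If the formula is unsatisfiable, then *at every exact point some clause test is zero*. Indeed, assign to variable $j$ the sign of $z_j$, breaking ties arbitrarily, and take a falsified clause.

For an assignment $\boldsymbol\chi$, take $z^*$ from Lemma 2(c) and put $\xi_{\boldsymbol\chi}=(z^*+2)/4\in[1/4,3/4]$. If $\boldsymbol\chi$ satisfies the formula, every test is at least $2^{-n}$ at the exact point with $v=\xi_{\boldsymbol\chi}$.

Finally, add variables $\omega_i\ge0$ and define

$$f_0=v^2+\sum_l\mu^lW_l+\widehat Q,\qquad f=f_0+2\Delta+c\sum_{i=1}^{m+2}\big(\omega_i^2+2\omega_i(T_i-2^{-n})\big).$$

Let $g(\xi)$ be the minimum of $f$ subject to the chain constraints, $\omega_i\ge0$ and $v\ge\xi$.

**Lemma 3.** *All coefficients of $f_0$, $f$ and the constraints are bounded by $\mathrm{poly}$. The quadratic parts of $f_0$ and $f$, in their respective variables, have smallest eigenvalue at least $c/2$. That of $f_0$ is also at least $(1-\frac1{2n})v^2$. There is a direction of norm $\mathrm{poly}$ along which $v$, each $\omega_i$ and each slack $u_j\mp z_j$ increase at rate at least $1$.*

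*Proof:* The bound on coefficients is immediate. Let $N_0=v^2$, and let $N_l$ be the sum of squares of the variables of chain $l$. The quadratic part of $f_0$ is at least

$$\sum_{l\ge0}\mu^lN_l-16n\sum_{l\ge1}\mu^l\sum_{l'<l}N_{l'}\ \ge\ \Big(1-\frac1{2n}\Big)\sum_{l\ge0}\mu^lN_l\ \ge\ \frac{3\rho}4\sum_{l\ge0}N_l.$$

For $f$, use $\omega_i^2+2\omega_i\tilde T_i\ge\omega_i^2/2-2\tilde T_i^2$ and $2c(m+2)(10n)^2\le\rho/4$.

For the direction, give $v$ and each $\omega_i$ rate $1$, and process the chains in order. If the input of a chain has rate $t$, give $u_j$ rate $|t|+j$. The number of chains is constant, so the norm is $\mathrm{poly}$. Q.E.D.

**Lemma 4.**

*(a) If $\boldsymbol\chi$ satisfies the formula and $\xi=\xi_{\boldsymbol\chi}$, then $g(\xi)\ge\xi^2+Q(\xi)+\Delta$.*

*(b) If $|\xi|\le1$, then $g(\xi)\le2$. If moreover a clause test is zero at the exact point with $v=\xi$, then $g(\xi)\le\xi^2+Q(\xi)-\Delta$.*

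*(c) If $|\xi|\ge1$, then $g(\xi)\le(1-c/2)\xi^2$.*

*(d) Let $P$ be the polyhedron defined by the chain constraints and by $T_i\ge2^{-n-1}$ for all $i$. On $P$ we have $v\in[1/4,3/4]$. If the formula is unsatisfiable, then $f_0\ge v^2+Q(v)+3\Delta$ on $P$.*

*Proof:* Minimizing over the $\omega_i$ turns $f$ into

$$f_0+2\Delta-c\sum_i(2^{-n}-T_i)_+^2.$$

(a) Take a feasible point, and put $t=v-\xi\ge0$ and $\Lambda=4t+\sqrt{n\overline W}$. Each clause has a true literal, say on variable $j$. By Lemma 2(a), its test is at least

$$u_j+\chi_jz_j\ge2\chi_jz_j\ge2^{-n}-2\Lambda.$$

The last two tests obey the same bound. Therefore

$$c\sum_i(2^{-n}-T_i)_+^2\le c(m+2)(128t^2+8n\overline W)\le t^2+\rho\overline W/2.$$

Since $\xi\ge1/4$, we have $v^2\ge\xi^2+t/2+t^2$. Using (4) with $a=\xi$,

$$f\ge\xi^2+Q(\xi)+\Delta+\Big(\frac12-\frac c4\Big)t+\Big(\frac\rho2-\frac{cn}4\Big)\overline W\ge\xi^2+Q(\xi)+\Delta.$$

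(b) At the exact point, (4) gives $f_0+2\Delta\le\xi^2+Q(\xi)+3\Delta\le2$. A zero test subtracts $c4^{-n}=4\Delta$.

(c) At the exact point, (4) with $a=0$ gives $|\widehat Q|\le c|\xi|/4+\Delta$. One of the last two tests is at most $-|\xi|$. Hence

$$g(\xi)\le\xi^2+c|\xi|/4+3\Delta-c\xi^2\le(1-c/2)\xi^2.$$

(d) The last two tests give the range of $v$. Compare a point of $P$ with the exact point that has the same $v$, where some clause test is zero. By Lemma 2(a), this test is at most $4n\sqrt{n\overline W}$ at the given point. Hence $\overline W\ge4^{-n}/(64n^3)$, and so $\rho\overline W/2\ge4\Delta$. Now (4) with $a=v$ gives $f_0\ge v^2+Q(v)+\rho\overline W/2-\Delta$. Q.E.D.

In both reductions we need a fixed number of derivatives of the envelope at a fixed rational point. By Condition 1, finite differences give them to $O(n)$ bits in polynomial time.

### B.3. Proof of Proposition 1 for disjunctions

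Since $r$ is not concave, there is a rational interior point $s_0$ with $r''(s_0)>0$. The first three Taylor coefficients of $r^2$ there are $F_0=r^2$, $F_1=2rr'$ and $F_2=r'^2+rr''>0$. They satisfy

$$F_0-\frac{F_1^2}{4F_2}=\frac{r^3r''}{F_2}>0.\tag{5}$$

For $|v|\le1$,

$$r(s_0+\eta v)^2=F_0+F_1\eta v+F_2\eta^2\big(v^2+Q(v)\big)+O(\eta^{D+1}),\tag{6}$$

where $Q$ has degree at most $D$, no constant term, and coefficients $O(\eta)$. The remainder is $o(\eta^2\Delta)$. Round all coefficients to rationals with error at most $\eta^{D+1}$. This preserves (6), and the left side of (5) stays bounded away from zero.

Build $f_0$ from this $Q$, and let $\mathbf u$ be the vector of its variables, including $v$. Completing the square, write

$$F(\mathbf u):=F_0+F_1\eta v+F_2\eta^2\big(f_0(\mathbf u)-2\Delta\big)=F_*+(\mathbf u-\mathbf u_*)^\top H(\mathbf u-\mathbf u_*),$$

with $H\succ0$ and all data rational.

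We claim that $F_*>0$. By Lemma 3, a fraction $1/n$ of the quadratic part of $f_0$ absorbs its linear part, up to an additive $\mathrm{poly}$. Thus $f_0-2\Delta\ge(1-2/n)v^2-\mathrm{poly}$ on the whole space. By (5),

$$F_*\ge F_0-\frac{F_1^2}{4F_2(1-2/n)}-\eta^2\,\mathrm{poly}>0.$$

Take noise $\boldsymbol\delta=(\delta_0,\boldsymbol\delta')$ with $\Sigma=\mathrm{diag}(1/F_*,H^{-1})$, and substitute $\mathbf u=\mathbf u_*+\boldsymbol\delta'$. Then

$$\|\boldsymbol\delta\|_{\Sigma^{-1}}^2=F(\mathbf u)+F_*(\delta_0^2-1).$$

Write the inequalities of $P$ as $\ell_i(\mathbf u)\ge0$, and put $M=2^{5n}$. Define the disjunction by

$$U_s=\{\boldsymbol\delta:\ s_0+\eta v>s,\quad M(\delta_0-1)>s,\quad M\ell_i(\mathbf u)>s\ \ \forall i\}.$$

Suppose the formula is unsatisfiable, and let $s\in J$ and $\boldsymbol\delta\in U_s$. As $s\ge0$, we have $\delta_0>1$ and $\mathbf u\in P$. Lemma 4(d), (6) and the monotonicity of $r$ give

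$$\|\boldsymbol\delta\|^2_{\Sigma^{-1}}\ge F(\mathbf u)\ge r(s_0+\eta v)^2\ge r(s)^2.$$

By (3), the envelope constraint holds.

Suppose instead that $\boldsymbol\chi$ satisfies the formula, and put $s=s_0+\eta\xi_{\boldsymbol\chi}$. At the exact point with $v=\xi_{\boldsymbol\chi}$, (4) and (6) give $F\le r(s)^2-\Omega(\eta^2\Delta)$. Move this point by $(s^++1)/M$ times the direction of Lemma 3, and set $\delta_0=1+(s^++1)/M$.

The result lies in $U_s$, because the tests had slack at least $2^{-n-1}$ before the move. Its squared norm differs from the previous value of $F$ by at most $\mathrm{poly}/M=o(\eta^2\Delta)$. Hence

$$\pi(s)\ge h(s)+\Omega(\eta^2\Delta)\ge h(s)+\eta^74^{-n}.$$

Q.E.D.

### B.4. Proof of Proposition 1 for groups

The first lemma is a form of the classical sharp Chebyshev bounds. We include a proof.

**Lemma 5.** *Let the vectors $\mathbf a_i$ span $\mathbb R^d$, let $\beta_i>0$ and $\ell>0$, and put*

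$$V=\min\{\operatorname{tr}X^{-1}:\ X\succ0,\ \ \mathbf a_i^\top X\mathbf a_i\le\beta_i^2\ \ \forall i\}.\tag{7}$$

*Then*

$$\sup_{(\delta_*,\boldsymbol\delta)\sim(0,I)}\mathbb P\big[\delta_*>\ell\ \text{ or }\ \exists i:\ |\mathbf a_i^\top\boldsymbol\delta|>\beta_i\big]=\min\Big\{1,\ \frac1{1+\ell^2}+V\Big\}.$$

*Proof:* The feasible set of (7) is bounded and the objective diverges near singular matrices, so a minimizer $X$ exists. If $|\mathbf a_i^\top\boldsymbol\delta|>\beta_i$, then $\boldsymbol\delta^\top X^{-1}\boldsymbol\delta>1$. The inequalities of Markov and Cantelli give the upper bound.

The optimality conditions give $X^{-2}=\sum_i\lambda_i\mathbf a_i\mathbf a_i^\top$, with $\lambda_i\ge0$ supported on tight constraints. Hence $\sum_i\lambda_i\beta_i^2=V$. Put $p=1/(1+\ell^2)$ and $t=\min\{1,(1-p)/V\}$. Place

- mass $p$ at $(\ell,\mathbf 0)$;
- mass $t\lambda_i\beta_i^2/2$ at each of the points $\big(-1/\ell,\ \pm X\mathbf a_i/(\beta_i\sqrt t)\big)$;
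- the remaining mass at $(-1/\ell,\mathbf 0)$.

This law has mean zero and covariance $I$. It gives a weak violation with probability $p+tV$. Lemma 1 completes the proof. Q.E.D.

The value (7) is additive over families of constraints on disjoint sets of coordinates. Indeed, by Schur complements, $\operatorname{tr}X^{-1}\ge\operatorname{tr}X_1^{-1}+\operatorname{tr}X_2^{-1}$ for the diagonal blocks $X_1,X_2$ of $X$, with equality when $X$ is block diagonal.

The next lemma embeds a least-norm problem in (7).

**Lemma 6.** *Let $\mathbf w_i\in\mathbb R^N$ satisfy $\|\mathbf w_i\|\le1$ and $\mathbf w_i^\top\bar{\mathbf y}\le-1$ for some $\bar{\mathbf y}$. Let $\mathbf y$ be the least-norm solution of the inequalities $\mathbf w_i^\top\mathbf y\le t_i$. In $\mathbb R^{1+N}$, with basis $\mathbf e_0,\dots,\mathbf e_N$, consider (7) for the following pairs $(\mathbf a,\beta^2)$:*

$$(\mathbf e_j,\,1)_{j\ge0},\qquad(\mathbf e_j\pm\mathbf e_l,\,2)_{1\le j<l},\qquad\big((1,\mathbf w_i),\ 1+\|\mathbf w_i\|^2+2t_i\big)_i.$$

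*If $\|\mathbf y\|<1$, then*

$$V\le N-1+\frac2{1-\|\mathbf y\|^2}.$$

*Equality holds if $\|\mathbf y\|\,\|\bar{\mathbf y}\|\le1/(10N)$.*

*Proof:* The matrix

$$X=\begin{pmatrix}1&\mathbf y^\top\\ \mathbf y&I\end{pmatrix}$$

is feasible. Its eigenvalues are $1\pm\|\mathbf y\|$ and $1$, which gives the upper bound. The first two families of constraints are tight at $X$. A constraint of the third family is tight when $\mathbf w_i^\top\mathbf y=t_i$.

For equality, by convexity it suffices to write $X^{-2}$ as a non-negative combination of the matrices $\mathbf a\mathbf a^\top$ of tight constraints. Since $\|\bar{\mathbf y}\|\ge1$, we have $Y:=\|\mathbf y\|^2\le1/(100N^2)$. Direct computation gives

$$X^{-2}=\begin{pmatrix}A&-B\mathbf y^\top\\-B\mathbf y&I+C\mathbf y\mathbf y^\top\end{pmatrix},\qquad(A,B,C)=\frac{(1+Y,\ 2,\ 3-Y)}{(1-Y)^2}.$$

Here $A\ge1$, $B\le3$ and $C\le4$.

Optimality of $\mathbf y$ gives $-\mathbf y=\sum_i\nu_i\mathbf w_i$, with $\nu_i\ge0$ supported on tight constraints. Thus $\sum_i\nu_i\le\mathbf y^\top\bar{\mathbf y}\le1/(10N)$. Now

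$$X^{-2}-B\sum_i\nu_i(1,\mathbf w_i)(1,\mathbf w_i)^\top=\begin{pmatrix}A-B\sum_i\nu_i&0\\0&I+Z\end{pmatrix},\qquad Z=C\mathbf y\mathbf y^\top-B\sum_i\nu_i\mathbf w_i\mathbf w_i^\top.$$

The upper left entry is positive. Every entry of $Z$ has absolute value below $1/N$, so $I+Z$ is diagonally dominant. The right side is therefore a non-negative combination of the matrices of the first two families. Q.E.D.

We now construct the group in six steps.

**Step 1: a tangent to the envelope.** We find a rational interior point $s_0$ such that the tangent $\ell$ of $r$ at $s_0$ satisfies

$$\ell(s)-r(s)=\Omega\Big(\frac{(s-s_0)^2}{1+s}\Big)\quad\text{on }J.\tag{8}$$

Since $r$ exceeds its chord somewhere, for small $a>0$ the function $r-\text{chord}-a(s-s^-)(s^+-s)$ has a positive maximum. It is attained at an interior point $s_0$, and there $\ell(s)-r(s)\ge a(s-s_0)^2$ on $J$. The quotient $(\ell(s)-r(s))/(s-s_0)^2$ extends continuously to $(s,s_0)\in J\times J$. We may therefore move $s_0$ to a nearby rational point.

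The remaining steps use (8), but not the boundedness of $J$. By (8), $r''(s_0)<0$. As $r$ is non-decreasing, $\ell$ has positive slope. Also $\ell\ge r\ge1$, so $\ell(s)/(1+s)$ lies between positive constants on $J$.

Put $\tau=(s-s_0)/(1+s)\in[-s_0,1)$. Then

$$(1+s)^2\Big(h-\frac1{1+\ell^2}\Big)\ge\frac{(1+s)^2\,\ell\,(\ell-r)}{(1+\ell^2)^2}=\Omega(\tau^2).$$

**Step 2: reserving some probability.** Every affine function of $s$ has the form $\ell_\alpha=(1+s)(\alpha_0+\alpha_1\tau)$, and

$$M_\alpha(\tau):=\frac{(1+s)^2}{1+\ell_\alpha^2}=\Big[\Big(\frac{1-\tau}{1+s_0}\Big)^2+(\alpha_0+\alpha_1\tau)^2\Big]^{-1}.$$

For $\alpha$ near the parameters of $\ell$, this is smooth in $\alpha$ and in $\tau\in[-s_0,1]$. Since $\alpha_0>0$, the map $\alpha\mapsto(M_\alpha(0),M_\alpha'(0))$ has a smooth local inverse.

Fix a small rational $\kappa_0>0$. Change $\alpha$ by $O(\kappa_0)$ so that $M_\alpha(0)$ decreases by $\kappa_0$ and $M_\alpha'(0)$ is unchanged. Then $M_\alpha$ changes by $-\kappa_0+O(\kappa_0\tau^2)$. If $\kappa_0$ is small enough, the resulting line $\tilde\ell$ has positive slope, is positive on $J$, and satisfies

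$$E:=(1+s)^2\Big(h-\frac1{1+\tilde\ell^2}\Big)-\kappa_0=\Omega(\tau^2),\qquad E=0\ \text{ at }\tau=0.\tag{9}$$

Put $\sigma=1-(1-\tau/2)^2$. This is a smooth increasing change of variable, and $|\sigma|$ is comparable to $|\tau|$. Near zero we can write $E=E_2\sigma^2\Theta(\sigma)$, where $E_2>0$, the function $\Theta$ is smooth, and $\Theta(0)=1$. Nothing so far depends on $n$.

**Step 3: the curve to be followed.** Put $\xi=\sigma/\eta^3$ and $\psi(t)=t/(1-\eta^4t)$. For $|\xi|\le\eta^{-3/2}$, define $G$ by $E=E_2\eta^6\psi(G(\xi))$. Explicitly,

$$G(\xi)=\xi^2\,\Gamma(\eta^2\xi),\qquad\Gamma(t)=\frac{\Theta(\eta t)}{1+t^2\Theta(\eta t)}.$$

We have $\Gamma(0)=1$, and each derivative of $\Gamma$ is bounded on $[-1,1]$ uniformly in $\eta$. Taylor's theorem gives a polynomial $Q$ of degree at most $D$, with no constant term and with coefficients $O(\eta^2)$, such that

$$\begin{aligned}G(\xi)&=\xi^2+Q(\xi)+o(\Delta)&&\text{for }|\xi|\le1,\\ G(\xi)&=\xi^2\big(1+O(\eta^{1/2})\big)&&\text{for }|\xi|\le\eta^{-3/2}.\end{aligned}\tag{10}$$

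Build $f$ and $g$ from this $Q$.

**Step 4: the inequalities.** Let $N$ be the number of variables of $f$. By Lemma 3, an affine change of variables gives $f=\|\mathbf y\|^2-k_0$. The constraint $v\ge\xi$ becomes $\mathbf w_0^\top\mathbf y\le t_0-\xi$. The others become $\mathbf w_i^\top\mathbf y\le t_i$ for $i\ge1$, scaled so that $\|\mathbf w_i\|\le1$. The quantities $|k_0|$, $|t_i|$ and $\|\mathbf w_0\|$ are at most $\mathrm{poly}$. Some $\bar{\mathbf y}$ of norm $\mathrm{poly}$ satisfies $\mathbf w_i^\top\bar{\mathbf y}\le-1$ for all $i\ge0$.

Put $\zeta=\eta^2/\sqrt{1+\eta^4k_0}$. By the intermediate value theorem, the quadratic equation

$$2\vartheta\zeta=\eta^3B_0^2,\qquad\text{where }B_0^2=1+\vartheta^2\|\mathbf w_0\|^2+2\vartheta\zeta t_0,$$

has a root $\vartheta\in[\eta/4,\eta]$. In the variable $\mathbf y'=\zeta\mathbf y$, the constraints read

$$(\vartheta\mathbf w_0)^\top\mathbf y'\le\vartheta\zeta(t_0-\xi),\qquad\mathbf w_i^\top\mathbf y'\le\zeta t_i\quad(i\ge1).$$

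Their least-norm solution has squared norm $\zeta^2(k_0+g(\xi))$.

Form the pairs $(\mathbf a,\beta^2)$ of Lemma 6 for these constraints. Only one $\beta$ depends on $\xi$. Its square is $B_0^2-2\vartheta\zeta\xi=B_0^2(1-\sigma)$, so it equals $B_0(1-\tau/2)$. Consequently every product $(1+s)\beta$ is a positive multiple of $1+s$ or of $2+s_0+s$.

Let $V(\tau)$ be the value (7) of these pairs, and put

$$V_0=N-1+2(1+\eta^4k_0),\qquad\kappa=\frac{E_2\eta^2}{2(1+\eta^4k_0)}.$$

For $|\xi|\le\eta^{-3/2}$, Lemma 4(b,c) gives $\|\mathbf y'\|^2=O(\eta)$. Lemma 6 then yields

$$\kappa\big(V(\tau)-V_0\big)\le E_2\eta^6\psi(g(\xi)).\tag{11}$$

For $|\xi|\le1$, we have $\|\mathbf y'\|\,\|\bar{\mathbf y}/\vartheta\|\le\eta\,\mathrm{poly}$, so (11) is an equality.

The noise is $(\delta_*,\delta_{**},\boldsymbol\delta)\in\mathbb R^{N+3}$, with covariance $I$. The group consists of

$$\delta_*\le\tilde\ell(s),\qquad\sqrt{\kappa_0-\kappa V_0}\;|\delta_{**}|\le1+s,\qquad\sqrt\kappa\;|\mathbf a^\top\boldsymbol\delta|\le(1+s)\beta\quad\text{for each pair}.$$

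Here $\kappa V_0=o(1)$, so the square root is real. Each right side is affine in $s$ with positive slope. Dividing by the slope and splitting the absolute values gives a group in the sense of Section 2.1.

By Lemma 5 and additivity, $\pi=\min\{1,\pi^\circ\}$, where $\pi^\circ$ is given by

$$\mathcal M(s):=(1+s)^2\big(h(s)-\pi^\circ(s)\big)=E-\kappa\big(V(\tau)-V_0\big).$$

**Step 5: the sign of $\mathcal M$.** We consider three ranges. In the first two, $g\ge-k_0$, and both $g$ and $G$ are at most $O(\eta^{-3})$. Hence $\psi'\ge1/2$ between $g$ and $G$.

*Range $|\xi|\le1$.* Here $\mathcal M=E_2\eta^6(\psi(G)-\psi(g))$. If $\boldsymbol\chi$ satisfies the formula, Lemma 4(a) and (10) give $\mathcal M\le-\Omega(\eta^6\Delta)$ at $\xi=\xi_{\boldsymbol\chi}$. This level lies in $J$, because $s_0$ is interior. Wherever a clause test is zero at the exact point, Lemma 4(b) gives $\mathcal M\ge\Omega(\eta^6\Delta)$. For an unsatisfiable formula, this covers the whole range.

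*Range $1\le|\xi|\le\eta^{-3/2}$.* Lemma 4(c) and (10) give $G-g\ge c\xi^2/4\ge\Delta$. By (11), $\mathcal M\ge\Omega(\eta^6\Delta)$.

*Range $|\xi|\ge\eta^{-3/2}$.* Here $|\tau|=\Omega(\eta^{3/2})$. An optimal matrix for $\tau=0$, multiplied by $\min\{1,(1-\tau/2)^2\}$, is feasible for $\tau$. Thus $V(\tau)\le V(0)(1+O(|\tau|))$. By (11), $V(0)\le V_0+O(\eta^4)$. Therefore

$$\kappa\big(V(\tau)-V_0\big)\le\eta^2\big(|\tau|+\eta^4\big)\,\mathrm{poly}=o(\tau^2).$$

By (9), $\mathcal M=\Omega(\tau^2)=\Omega(\eta^3)$.

An unsatisfiable formula thus gives $\mathcal M\ge\Omega(\eta^6\Delta)$ on all of $J$. A satisfiable formula gives $\mathcal M\le-\Omega(\eta^6\Delta)$ at a level near $s_0$.

**Step 6: rounding.** After division by the slopes, each two-sided inequality has $b_i\in\{1,2+s_0\}$, which is rational. Round the remaining data with error at most $\nu=\eta^94^{-n}$, keeping zero entries zero.

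Both before and after rounding, each coordinate of $(\delta_{**},\boldsymbol\delta)$ has its own two-sided inequality, with coefficient $\Omega(\eta)$. Hence every feasible matrix in (7) at level $s$ has trace at most $(1+s)^2\eta^{-2}\mathrm{poly}$. Rounding therefore changes $\sqrt{\mathbf a_i^\top X\mathbf a_i}$ by at most $(b_i+s)\nu\eta^{-1}\mathrm{poly}$.

Rescaling $X$ shows that the value (7) changes by a relative amount at most $\nu\eta^{-1}\mathrm{poly}$. That value is $O((1+s)^{-2})$. Rounding the one-sided inequality changes $M_\alpha$ by $O(\nu)$. So $\mathcal M$ changes by $o(\eta^6\Delta)$, uniformly on $J$.

The rounded data have $O(n)$ bits each. They are obtained in polynomial time from the formula and the derivatives of the envelope, by arithmetic, square roots and a Cholesky factorization. Since $\eta^74^{-n}=o(\eta^6\Delta)$ and $h\le1/2$, the proposition follows. Q.E.D.

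## Appendix C: Proofs of results in Section 5

*Proof of Theorem 5:* (a) Choose a rational $s_0>0$ with $r''(s_0)<0$. The function $\ell-r$ is convex and non-negative, and it is $\Omega((s-s_0)^2)$ near $s_0$. It therefore grows at least linearly away from $s_0$, which gives (8) on $[0,\infty)$. The rest of Appendix B.4 applies unchanged, as does the deduction of hardness from Proposition 1.

(b) Use the group of Appendix B.4. All $b_i+s$ are positive on $J$, so $x=0$ is feasible. If the formula is unsatisfiable, then $x=1$ is feasible.

Otherwise $\pi(s)\ge h(s)+\varepsilon$ at some level, with $\varepsilon=\eta^74^{-n}$. For $0<x\le1$, replace the noise $\boldsymbol\delta$ by $\boldsymbol\delta/x$ with probability $x^2$, and by $\mathbf 0$ otherwise. This preserves both moments. It shows that the decision $x$ has worst-case failure probability at least $x^2\pi(s)$. Feasibility then forces

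$$x^2\le\frac{h(s)}{h(s)+\varepsilon}\le1-\varepsilon.$$

The optimal value is thus $1$ in the first case, and at most $1-\varepsilon/2$ in the second.

(c) Apply the construction with $\theta=1$ to the formula $\bigwedge_{j\le n}(x_j\vee\neg x_j)$. Then $N=O(n)$, and the group has $O(n^2)$ inequalities. All $2^n$ assignments satisfy the formula. By Step 5, the envelope is violated at each of the $2^n$ distinct points $\xi_{\boldsymbol\chi}$.

Between any two of these points, some $z_j$ of the exact first chain changes sign. It is continuous in $\xi$, so it vanishes in between. At that point the $j$-th clause test, which equals $2u_j=2|z_j|$, is zero. By Step 5, the envelope holds there. The $2^n$ violated levels therefore lie in different components. Q.E.D.
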